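# A Coase Theorem for Repeated Side Payments without Small Caps, Vetoes or Money Burning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jackson and Wilkie showed that one round of unilateral, outcome-contingent side payments can leave players with only inefficient equilibria. Geffner, Oesterheld and Conitzer restored efficiency in games with a non-degenerate equilibrium, using a protocol in which pledges are small, any player can veto further pledges, and money can be burned. We prove efficiency results that use none of these devices and no non-degeneracy condition. In our protocol any player can call another round of pledges. Money comes in arbitrarily small units, and holding every round costs a few of them.

For two players, suppose that the game is played at a random, distant deadline and that each player occasionally misses a round. Then, for every finite game and every finite cap, some subgame perfect equilibrium is efficient up to a vanishing loss. If payments can depend only on a noisy signal, an equilibrium approximately attains the welfare of the best budget-balanced contract. For three or more players, we assume verifiable actions and replace the deadline by long-run average payoffs. Then, with any cap or none, every efficient payoff profile above the minmax values is an equilibrium payoff, up to rounding.

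## 1 Introduction

Coase [4] argued that parties who can make binding promises of payment will reach an efficient outcome. Jackson and Wilkie [13] showed that this can fail when the promises are unilateral, because a promise also changes the incentives of the player who makes it. Consider the game on the left.

**Example 1.**

$$
\begin{array}{|c||c|c|}
\hline
 & \text{Share} & \text{Grab}\\ \hline\hline
\text{Share} & (6,6) & (1,9)\\ \hline
\text{Grab} & (9,1) & (0,0)\\ \hline
\end{array}
\qquad\qquad
\begin{array}{|c||c|c|}
\hline
 & \text{Share} & \text{Grab}\\ \hline\hline
\text{Share} & (6,6) & (-1,11)\\ \hline
\text{Grab} & (9,1) & (0,0)\\ \hline
\end{array}
$$

If the row player pledges $2$ to her opponent at (Share, Grab), the game becomes the one on the right. Grab is now dominant for her. She earns $9$ and never pays the pledge. Her opponent has the same option, and the efficient outcome has only $12$ to divide.

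Geffner, Oesterheld and Conitzer [11] remove this temptation by splitting the commitment phase into rounds. Pledges in each round are subject to a small cap, the phase continues only if everyone agrees, and money may be burned. A player who sees an unexpected pledge ends the phase, and the cap guarantees that a nearby equilibrium survives as a punishment. They show that every efficient payoff profile that strictly improves on a non-degenerate equilibrium can be implemented.

This protocol asks a lot of its environment. Someone must enforce a cap, whose admissible size depends on how robust the equilibrium is. Each player must also be able to forbid the others from making further promises. Is efficiency produced by these restrictions, or by the opportunity to pledge repeatedly?

We study a protocol with no veto and no burning, in which the cap may be arbitrarily large. Any player can call a meeting, at a very small cost to everyone, and pledges made at meetings accumulate until the game is played.

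Our first result concerns two players and a random deadline. If the deadline is distant enough, there is a nearly efficient equilibrium in every finite game, and the required distance does not depend on the cap. The theorem also covers moral hazard. When payments can depend only on a noisy signal, unilateral pledges achieve what the best jointly signed contract achieves, up to a small loss.

The proof starts from a simple feature of Example 1: the column player can pledge the $2$ back. Given time, a player can undo all of her opponent's pledges and add one of her own. This forces her *worst equilibrium payoff* to vary slowly with the outstanding pledges, even though the equilibria of the underlying game can jump. The players can therefore move to any contract in small steps, compensating each other along the way. They choose to move gradually, although nothing requires it.

Our second result concerns three or more players. Here a player cannot undo payments between two of her opponents, and we use this against her. We show that her opponents can place bets among themselves that hold her to approximately her minmax value in *every* equilibrium, whatever bribes she offers. In the patient limit, this identifies the efficient equilibrium payoffs of every finite game up to a few units of money.

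### 1.1 What the Results Assume

As in [11], we prove that efficient equilibria exist, and other equilibria may be inefficient. Our protocol differs from that of [11], so neither result formally contains the other.

We use three frictions, each of which can be arbitrarily small. Money comes in indivisible units, called *cents*. Meeting in every period costs a few cents in total. In the two-player theorem, a player misses each meeting with some positive probability.

For three or more players we prove the result only for long-run average payoffs and verifiable actions. We do not know whether it holds with a random deadline.

### 1.2 Related Work

The closest works are [11] and [13]. Jackson and Wilkie already use the fact that one of two players can cancel the other's transfers. In a single round this is a source of inefficiency, whereas we use it to obtain efficiency. They also have positive results for three or more players in games with pure equilibria. Ellingsen and Paltseva [9] study a different obstacle to Coasian bargaining, the incentive to stay out of negotiations.

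Other positive results use stronger instruments or special structure. These include conditional commitment devices [14], one-period-ahead transfers in asynchronous games [8], deposits with an intermediary [22], and a mediator who makes binding offers [16]. Geffner [10] studies payment commitments in sender-receiver games. We know of no earlier efficiency theorem for arbitrary games in which unilateral pledges can be large and nobody can veto them. Dutta's folk theorem for stochastic games [7] does not apply, since it needs long-run minmax values that do not depend on the state.

Several ingredients of our proofs are borrowed. Gradual exchange appears in [5, 17, 18, 20], and Sandholm and Lesser [23] use a small cost of defection to sustain its last steps. Random deadlines appear in revision games [15]. Undoing an opponent's moves is the backtracking strategy of random-turn tug-of-war [19]. We punish with worst equilibria as in Abreu [1], and use finite punishments under average payoffs as in [2, 21]. Our bets combine high-stakes matching pennies, used to force mixing in [6], with a budget breaker [12].

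Section 2 defines the model and Section 3 states the results. Sections 4 and 5 prove them, and Section 6 concludes. Appendix A contains a standard existence argument.

## 2 Basic Definitions and Notation

### 2.1 Games and contracts

Let $\Gamma=(P,A,U)$ be a finite normal-form game with players $P=\{1,\dots,n\}$ and utilities measured in cents. Write $w=\sum_i U_i$ for social welfare, $w_{\max}$ and $w_{\min}$ for its extreme values, and $R=w_{\max}-w_{\min}$.

Payments can depend on a signal $z$ from a finite set $Z$, drawn with probability $\pi(z\mid a)$ when $a$ is played. Actions are *verifiable* if $Z=A$ and $z=a$. This is the case studied in [11, 13].

A *contract* is a profile $t$ of functions $t_i:Z\to\mathbb Z$ with $\sum_i t_i=0$. It induces the game $\Gamma_t$ with utilities

$$u_i^t(a)=U_i(a)+\sum_z\pi(z\mid a)\,t_i(z).$$

A contract is *constant* if it does not depend on $z$. Adding a constant contract does not change the equilibria of $\Gamma_t$. The *second-best welfare* is

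$$W=\sup\{w(\sigma):\sigma\text{ is a Nash equilibrium of }\Gamma_t\text{ for some }t\}.$$

With verifiable actions, $W=w_{\max}$. Indeed, any profile $a^*$ becomes an equilibrium if each player $i$ pays someone enough at every $(a_i,a^*_{-i})$ with $a_i\ne a_i^*$.

The *minmax value* of player $i$ is

$$\theta_i(t)=\min_{\sigma_{-i}}\max_{a_i}u_i^t(a_i,\sigma_{-i}),$$

where the opponents mix independently. It depends only on $t_i$, is nondecreasing in $t_i$, and rises by $k$ when a constant $k$ is added to $t_i$. Every equilibrium of $\Gamma_t$ gives player $i$ at least $\theta_i(t)$.

### 2.2 Open commitment games

Fix an integer cap $\delta\ge1$, an availability probability $\alpha$, a deadline probability $\varepsilon\in(0,1)$ and a cost $c>0$. A *pledge* by player $i$ specifies, for each $j\neq i$, a payment $p_{ij}:Z\to\{0,\dots,\delta\}$ from $i$ to $j$. The *open commitment game* starts from $t=0$, and each period runs as follows.

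1. With probability $\varepsilon$ the deadline arrives. The players play $\Gamma_t$ and the game ends.
2. Otherwise, the players simultaneously decide whether to call a meeting. A meeting is held if at least one of them calls it. It costs every player $\varepsilon c/(1-\varepsilon)$.
3. At a meeting, each player is available with probability $\alpha$, independently. The available players simultaneously make pledges, possibly zero, and these are added to $t$.

All moves, including availability, are public. Meeting in every period until the deadline costs each player exactly $c$ in expectation. We abbreviate subgame perfect equilibrium to SPE.

*Position $t$* is the subgame that starts at Step 1 with contract $t$, ignoring sunk costs. The *threat value* $v_i(t)$ is the infimum of player $i$'s SPE payoffs in position $t$.

A *small pledge* is a payment from one player to one other, with values in $\{0,1\}$. An *unconditional cent* is a small pledge that is identically $1$.

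### 2.3 The patient limit

With a deadline, a player's payoff is essentially a discounted average of her equilibrium payoffs in the successive games $\Gamma_t$, net of meeting costs. The *patient game* is the undiscounted counterpart.

Assume that actions are verifiable, and fix a welfare-maximizing profile $a^*$. Fix any rule $\varphi$ that selects an equilibrium $\varphi(t)$ of each $\Gamma_t$ and selects $a^*$ whenever it is an equilibrium. Periods consist of Steps 2 and 3 only. Player $i$'s period payoff is $u_i^t(\varphi(t))$, where $t$ is the contract at the end of the period, minus $c$ if a meeting was held. She maximizes the expected lower limit of her average period payoff, with the convention $\infty-\infty=-\infty$. In this game we also allow $\delta=\infty$.

## 3 Main Results

For two players, fix a contract $t^*$ and an equilibrium $\sigma^*$ of $\Gamma_{t^*}$ with $w(\sigma^*)\ge W-1$. Let $D=\max_z t_2^*(z)-\min_z t_2^*(z)$ and $L=R+D+c$.

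**Theorem 1.** *There are absolute constants $\kappa,C>0$ with the following property. Consider any finite two-player game, any signal structure and any finite cap $\delta\geq 1$. Suppose that $0<\alpha<1$, $c\ge8$ and $\varepsilon\le\kappa\,\alpha(1-\alpha)/L^2$.*

*(a) There are vectors $y$ with $y_1+y_2=w(\sigma^*)$ and $y_i\ge v_i(0)+7$ for both players. For each such $y$, the open commitment game has an SPE in which*

- *$\sigma^*$ is played with probability at least $1-C\varepsilon L/\alpha$;*
- *expected welfare, net of meeting costs, is at least $w(\sigma^*)-C\varepsilon L^2/\alpha$;*
- *each player's expected payoff is within $2$ cents of $y_i$.*

*(b) For every SPE payoff profile $x$, one of these equilibria gives each player $i$ at least $x_i-10$.*

With verifiable actions we can take $\sigma^*$ to be a welfare-maximizing outcome, so the welfare loss tends to zero with $\varepsilon$. Part (b) says that no player has more than ten cents to gain from insisting on an inefficient equilibrium.

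**Theorem 2.** *Consider any finite game with $n\ge3$ players and verifiable actions. Let $1\le\delta\le\infty$, $0<\alpha\le1$ and $c\ge2n+2$. There are vectors $y$ such that*

$$\sum_i y_i=w_{\max},\qquad y_i-U_i(a^*)\in\mathbb Z,\qquad y_i>\theta_i(0)-1\quad\text{for all }i.$$

*For each such $y$, the patient game has a pure SPE with payoffs $y$. In it, almost surely, meetings eventually stop and $a^*$ is selected forever. Conversely, every SPE gives each player $i$ at least $\theta_i(0)-c$.*

### 3.1 About the Parameters

Geffner, Oesterheld and Conitzer ask for realistic bounds on the cap in their protocol. In ours every cap works, and the condition on the deadline is polynomial. If actions are verifiable and each $U_i$ varies by at most $H$, the contract described in Section 2.1 gives $L=O(H+c)$. The bound does not involve the number of actions or the robustness of any equilibrium.

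The lower bounds on $c$ do not depend on the stakes. A fine enough monetary unit therefore makes the cost negligible, at the price of a smaller $\varepsilon$.

If meetings are free, the strategies of Theorem 1 for $c=8$ remain an approximate SPE. In any subgame the expected remaining cost lies between $0$ and $9$, so removing it lets no deviation gain more than $9$ cents.

## 4 Proof of Theorem 1

Throughout this section, $j$ denotes the opponent of $i$. We take $\kappa$ as small as the estimates require, and all implicit constants are absolute.

### 4.1 Threat values

**Lemma 1.** *Every position has an SPE in which a meeting is held in every period until the deadline.*

The proof is in Appendix A.

**Lemma 2.** *For every contract $t$:*

1. *$v_i(t+k)=v_i(t)+k_i$ for every constant contract $k$;*
2. *$v_1(t)+v_2(t)\le W-2c$;*
3. *$\theta_1(t)+\theta_2(t)\ge w_{\min}$;*
4. *$\theta_i(t)-c\le v_i(t)\le\theta_i(t)+R-c$.*

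*Proof.* Part 1 holds because a constant contract only shifts payoffs. In any SPE, the final play is an equilibrium of some induced game and has welfare at most $W$. In the SPE of Lemma 1 each player also pays $c$ in expectation, which gives part 2.

A strategy that holds player 1 to $\theta_1(t)$ guarantees player 2 at least $w_{\min}-\theta_1(t)$. This gives part 3.

Player $i$ obtains at least $\theta_i(t)-c$ by never pledging and playing a maxmin strategy of $\Gamma_t$. Finally,

$$v_i(t)\le W-2c-v_j(t)\le W-c-\theta_j(t)\le\theta_i(t)+R-c. \qquad\blacksquare$$

The next lemma replaces both the small cap and the veto. It shows that no pledge, however large, raises its author's threat value by more than a cent.

**Lemma 3.** *If $t'$ results from $t$ by one pledge of player $i$, then $v_i(t')\le v_i(t)+1$.*

*Proof.* Fix an SPE of position $t$ and consider the following deviation. Player $i$ keeps a list of pledges, which initially contains only the pledge leading from $t$ to $t'$. While the list is nonempty, she calls a meeting in every period. Whenever she is available, she makes one pledge from the list and deletes it. Whenever $j$ is available, she then adds to the list a pledge that returns exactly what $j$ has just pledged, even if this is zero. All these pledges respect the cap.

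At the end of each period, making all the listed pledges would lead exactly to $t'$. If the list empties, the game is therefore in position $t'$. She then returns to her equilibrium strategy and obtains at least $v_i(t')$. If the deadline comes first, her utility function is pointwise at least $u_i^{t'}$, so she can secure $\theta_i(t')$.

Let $q=\alpha(1-\alpha)$. At each meeting the length of the list rises by one with probability $q$, falls by one with probability $q$, and otherwise stays the same. This does not depend on what $j$ does. Let $\lambda$ be the probability that the list empties before the deadline. Starting from length two, the probability would be $\lambda^2$. Hence

$$\lambda=(1-\varepsilon)\bigl(q+(1-2q)\lambda+q\lambda^2\bigr),$$

which rearranges to $\varepsilon\lambda=(1-\varepsilon)q(1-\lambda)^2$. Since $\lambda\le1-\varepsilon$, we get $1-\lambda\le\sqrt{\varepsilon/q}$.

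Meeting until the deadline costs $c$, of which $\lambda c$ is incurred after the list empties. The expected cost incurred while the list is nonempty is therefore $(1-\lambda)c$. By Lemma 2(4), the deviation yields at least

$$\lambda v_i(t')+(1-\lambda)\bigl(\theta_i(t')-c\bigr)\ge v_i(t')-(1-\lambda)R\ge v_i(t')-R\sqrt{\varepsilon/q}\ge v_i(t')-1 .$$

Every SPE of position $t$ must give her at least this much. $\blacksquare$

**Lemma 4.** *If $t'$ results from $t$ by a small pledge of either player, then $v_i(t')\le v_i(t)+2$ for both $i$.*

*Proof.* For the author of the pledge, apply Lemma 3. Suppose that $i$ receives the small pledge $p$. Starting from $t$, she could instead pledge $1-p$ herself. The result is $t'$ together with an unconditional cent paid by $i$. Lemmas 3 and 2(1) give $v_i(t')-1\le v_i(t)+1$. $\blacksquare$

### 4.2 Reaching the contract

By Lemma 2(2) and $c\ge 8$, we have $v_1(0)+v_2(0)+14\le W-2<w(\sigma^*)$. So vectors $y$ as in part (a) exist. Fix one, and call a contract $t$ *safe for $y$* if $v_i(t)\le y_i-7$ for both players. The zero contract is safe.

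**Lemma 5.** *There is a sequence of at most $3D$ small pledges leading from $0$ to a safe contract $\hat t$ that differs from $t^*$ by a constant. Every contract $t$ along the way satisfies $v_i(t)\le y_i-5$ for both players.*

*Proof.* The function $t_2^*-\min_z t_2^*(z)$ is a sum of $D$ functions with values in $\{0,1\}$. Player 1 pledges these one at a time, and we restore safety after each of them.

After one such pledge from a safe contract, Lemma 4 gives $v_i\le y_i-5$ for both players. If $v_i>y_i-7$, then Lemma 2(2) gives

$$v_j\le W-16-v_i<w(\sigma^*)-8-y_i=y_j-8 .$$

Let $i$ pay $j$ an unconditional cent. This lowers $v_i$ by one and leaves $v_j<y_j-7$. After at most two such payments the contract is safe again. $\blacksquare$

For any contract $t$ in this sequence, Lemma 2 gives

$$\theta_i(t)\ge w_{\min}-\theta_j(t)\ge w_{\min}-y_j-c\ge y_i-R-c .$$

Applying this to both players, every equilibrium $\sigma$ of $\Gamma_t$ satisfies

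$$y_i-R-c\le u_i^t(\sigma)\le y_i+2R+c. \tag{1}$$

### 4.3 Staying at the contract

Reaching $\hat t$ is not enough. The payoffs $f_i=u_i^{\hat t}(\sigma^*)$ may differ from $y$, and one player may prefer to reopen the negotiation. Paying her a lump sum would not help, since it would raise her threat value by the same amount. We pay her in installments instead.

Since $f_1+f_2=y_1+y_2$, some player $i$ has $g:=f_i-y_i\ge0$. Call her the *payer*. By (1), applied to her opponent, $g\le R+c\le L$.

The players repeat the following *cycle*. They let $M$ periods pass without meeting. They then meet in every period until the payer is available, and she pays an unconditional cent.

A cycle is completed before the deadline with probability

$$\beta_M=(1-\varepsilon)^M\,\frac{(1-\varepsilon)\alpha}{\varepsilon+(1-\varepsilon)\alpha}.$$

From the start of a cycle, the expected number of installments is $h_M=\beta_M/(1-\beta_M)$. We have $h_0=(1-\varepsilon)\alpha/\varepsilon>g+1$, and $h_M$ decreases to zero. Let $M$ be the least integer with $h_M\le g+1$. Then

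$$\beta_M=(1-\varepsilon)\beta_{M-1}>(1-\varepsilon)\frac{g+1}{g+2}\ge\frac g{g+1},$$

where the last inequality is equivalent to $\varepsilon(g+1)^2\le1$. Thus $g\le h_M\le g+1$.

At the start of any period, the current cycle will be completed with some probability $\beta'\in[\beta_M,1]$. The expected number of remaining installments is then

$$\beta'(1+h_M)\in[g,g+2]. \tag{2}$$

Define the *current promise* to be $y$ until the installments begin. Each installment moves one cent of the promise from the payer to her opponent. By Lemma 2(1), the contract remains safe for the current promise throughout the installment stage.

### 4.4 The equilibrium

The *plan* has two stages. In the first, the players make the pledges of Lemma 5 in order. For each pledge they meet in every period until its author is available. In the second, they repeat the cycle of Section 4.3. The strategies are as follows.

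- Both players call scheduled meetings, and neither calls any other meeting. Calls never trigger a punishment. An unscheduled meeting counts as a period of waiting, and a scheduled meeting that is not held is scheduled again.
- At any meeting, all pledges other than the scheduled one are zero.
- If the deadline arrives in the first stage, the players play a fixed equilibrium of the current game. If it arrives in the second, they play $\sigma^*$.
- If player $i$ alone makes a pledge other than the prescribed one, producing a contract $t''$, the players switch to an SPE of position $t''$ that gives her at most $v_i(t'')+1$. If both do so, they switch to any SPE.

**Payoffs.** Start from any period of the plan. The rest of the first stage takes at most $3D/\alpha$ periods in expectation. The deadline interrupts it with probability at most $3D\varepsilon/\alpha$, and in that case (1) applies.

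By (2), the expected number of remaining meetings is at most $(3D+g+3)/\alpha$. Their expected cost is $O(\varepsilon L^2/\alpha)$. So interruptions and meeting costs together change a player's expected payoff by $O(\varepsilon L^2/\alpha)$, which is at most $1$.

It follows from (2) that each continuation payoff is within $3$ of the current promise. At the start of the game it is within $2$ of $y$, because $h_M\in[g,g+1]$. The bounds on probability and welfare in part (a) follow from the same estimates.

**Incentives.** The one-shot deviation principle applies (Appendix A). After a switch, play is an SPE by construction. At the deadline, the prescribed profile is a Nash equilibrium. A single player cannot prevent a scheduled meeting, and calling an unscheduled one only adds to her costs.

It remains to consider a pledge by an available player $i$. Let $y'$ be the promise after the meeting if both players comply. Compliance gives her at least $y_i'-3$.

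Let $t'$ be the contract obtained by adding only her opponent's prescribed pledge, which may be zero. In the first stage, $t'$ lies on the sequence of Lemma 5. In the second, it is safe for a promise within one cent of $y'$. In both cases $v_i(t')\le y_i'-5$.

Any deviation leads to a contract $t''$ that results from $t'$ by one pledge of hers. By Lemma 3, she then receives at most

$$v_i(t'')+1\le v_i(t')+2\le y_i'-3 .$$

The deviation is not profitable, which proves part (a).

For part (b), let $x$ be an SPE payoff profile. Then $x_i\ge v_i(0)$ and $x_1+x_2\le W$. Let $y_1$ be the point of the interval $[v_1(0)+7,\ w(\sigma^*)-v_2(0)-7]$ nearest to $x_1$, and let $y_2=w(\sigma^*)-y_1$. We have $x_1-8\le y_1\le x_1+7$, so $y_2\ge W-1-x_1-7\ge x_2-8$. Now apply part (a). $\blacksquare$

## 5 Proof of Theorem 2

A player who never pledges receives at least $\theta_i(0)-c$ in every period. This proves the last claim of the theorem. For the rest, we first construct a punishment that cannot be bought off.

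### 5.1 Punishments that resist bribes

**Lemma 6.** *Let $n\ge3$ and let actions be verifiable. For every contract $t$ and player $i$, there is a contract $\tau$ with $\tau_i=0$ and the following property. Whatever nonnegative payments $p_j:A\to\mathbb R_{\geq 0}$ from $i$ to the other players are added to $t+\tau$, every Nash equilibrium of the resulting game gives $i$ at most $\theta_i(t)+2n-1$.*

*Proof.* Write $u=u^t$, $\theta=\theta_i(t)$ and $Q=P\setminus\{i\}$. Let $B$ bound $|u_i|$ and $|w|$. Choose completely mixed strategies $(s_j)_{j\in Q}$ such that

$$\max_{a_i}u_i(a_i,s_{-i})\le\theta+\tfrac12 .$$

*The bets.* For each $j\in Q$, set one action aside and call her other actions *slots*. Repeatedly pair two unpaired slots that belong to different players. When this is no longer possible, all unpaired slots belong to a single player $k$. If none remain, choose $k\in Q$ arbitrarily. Since $n\ge3$, we can also fix $\ell\in Q\setminus\{k\}$.

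For a slot $e$ of player $j$, let $\chi_e(a)=\mathbf 1[a_j=e]-s_j(e)$. For each pair $\{e,e'\}$, one of the two owners pays the other the signed amount $\chi_e(a)\chi_{e'}(a)$. Let $b_j(a)$ be the net receipt of $j$ from these bets, so that $\sum_{j\in Q}b_j=0$.

Given a mixed profile $\sigma$, put $d_e=\sigma_j(e)-s_j(e)$ for each slot $e$ of $j$. By independence,

$$b_j(\sigma)=\sum_{e\text{ a paired slot of }j}\pm\, d_e\,d_{e'},$$

where $e'$ is the partner of $e$. In particular $b_j(s_j,\sigma_{-j})=0$.

*The contract.* Set $g_k=-u_i$, $g_\ell=w$, and $g_j=0$ for the other members of $Q$. Let $K$ be a large number, chosen below. The functions $g_j+Kb_j$ sum to $w-u_i=\sum_{j\in Q}u_j$. Hence real transfers within $Q$ can give each $j\in Q$ the utility $g_j+Kb_j$. At each outcome, round these transfers up or down to integers that still sum to zero. This defines $\tau$, and changes each utility by at most $1$.

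*The bound.* Let $\sigma$ be an equilibrium after the payments $p_j$ are added. Player $i$'s payoff is $x=u_i(\sigma)-\sum_j p_j(\sigma)$, and we may assume that $x\ge\theta$. Since $p_j\ge0$, every deviation $\sigma_j'$ of a player $j\in Q$ satisfies

$$(g_j+Kb_j)(\sigma_j',\sigma_{-j})\le(g_j+Kb_j)(\sigma)+p_j(\sigma)+2 .$$

Summing over $Q$ gives

$$\sum_{j\in Q}(g_j+Kb_j)(\sigma_j',\sigma_{-j})\le w(\sigma)-x+2(n-1). \tag{3}$$

The payments now appear only through $x$. We apply (3) twice.

First, fix $r>0$ so small that changing each slot probability of any $s_j$ by at most $r$, and adjusting the action set aside, gives a mixed strategy. Obtain $\sigma_j'$ from $s_j$ by changing each paired slot by $\pm r$, with signs chosen so that $b_j(\sigma_j',\sigma_{-j})=r\sum_e|d_{e'}|$. Then (3) gives

$$Kr\sum_{e\text{ paired}}|d_e|\le4B+2n .$$

Every slot of every $j\in Q\setminus\{k\}$ is paired. For large $K$, all these players therefore have $\sigma_j$ as close to $s_j$ as we wish, uniformly in the payments and in the equilibrium. Choose $K$ so that

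$$u_i(s_k,\sigma_{-k})\le u_i(\sigma_i,s_{-i})+\tfrac14
\qquad\text{and}\qquad
w(\sigma)-w(s_\ell,\sigma_{-\ell})\le\tfrac14 .$$

Second, take $\sigma_j'=s_j$ for all $j\in Q$. The bets on the left of (3) vanish, and we obtain

$$x\le u_i(s_k,\sigma_{-k})+w(\sigma)-w(s_\ell,\sigma_{-\ell})+2(n-1)\le\theta+2n-1. \qquad\blacksquare$$

### 5.2 Carrying out a list of pledges

Subtract constants from the utilities so that $U_i(a^*)=0$ for all $i$. Let $m_i(t)=\lfloor\theta_i(t)\rfloor$. Any equilibrium of $\Gamma_t$ has welfare at most $0$, so

$$\sum_i m_i(t)\le0. \tag{4}$$

A player's own pledges never raise $m_i$, and receiving a small pledge raises it by at most one. The vectors $y$ in Theorem 2 are exactly the integer vectors with $\sum_i y_i=0$ and $y\ge m(0)$. They exist by (4).

The strategies keep track of a *promise* $y$, which is an integer vector with sum zero. Initially it is the target payoff profile.

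Any contract that involves only a set $Q$ of players is a sum of small pledges within $Q$. Given such a list of pledges, and provided that

$$\sum_{j\in Q}m_j(t)\le\sum_{j\in Q}y_j, \tag{5}$$

the players in $Q$ *carry out the list* by the following rule.

- If some $j\in Q$ has $m_j(t)>y_j$, she pays an unconditional cent to some $l\in Q$ with $m_l(t)<y_l$. Such a player exists by (5). We call this a *repair*.
- Otherwise, the next pledge on the list is made.

For each scheduled pledge, everyone calls a meeting in every period until it is made. All other pledges are zero.

Each repair lowers the total excess $\sum_{j\in Q}(m_j-y_j)^+$ by one, and each listed pledge raises it by at most one. The procedure therefore ends almost surely. It adds to $t$ the sum of the list and a constant contract within $Q$. A scheduled pledge is only ever addressed to a player with $m_j(t)\le y_j$.

### 5.3 The equilibrium

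Fix a contract $t^*$ under which $a^*$ is an equilibrium. Play is always in one of the following modes, and starts with cooperation.

**Cooperation.** Starting from the current contract $t$, all players carry out a list that sums to $t^*-t$. Condition (5) holds by (4). The profile $a^*$ is then an equilibrium.

Next, while $t(a^*)\ne y$, a player with $t_j(a^*)>y_j$ pays an unconditional cent to a player with $t_l(a^*)<y_l$. The recipient has $m_l(t)\le t_l(a^*)<y_l$, since $a^*$ is an equilibrium. Once $t(a^*)=y$, nobody calls meetings or pledges anything.

**Punishment of $i$.** Let $t^0$ be the contract when the punishment starts. The players other than $i$ carry out a list that sums to the contract $\tau$ given by Lemma 6 for $t^0$ and $i$. Everyone then calls meetings and pledges nothing, until $i$'s average payoff since the first period is at most

$$\theta_i(t^0)+2n-c. \tag{6}$$

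Cooperation then resumes with the current promise.

**Transitions.** Calls never change the mode or the promise. Suppose that player $i$ alone makes a pledge other than the prescribed one, and that the contract after the meeting is $t$. Replace $y_i$ by $\min\{y_i,m_i(t)\}$. Choose the other coordinates so that $y_j\ge m_j(t)$ and the sum is zero, which is possible by (4).

If $i$ is already being punished, that punishment continues from the point it has reached. Otherwise a punishment of $i$ starts. If several players deviate in their pledges at once, choose any integer promise $y\ge m(t)$ with sum zero and start cooperation.

We record three properties of these strategies.

*(P1) At every history, $m_j(t)\le y_j+1$ for all $j$.* This holds initially. A player receives a scheduled pledge only when $m_j\le y_j$, and her own pledges do not raise $m_j$. So the inequality survives any meeting at which she alone deviates or nobody does. The update of her own promise preserves it. Whenever someone else deviates, her promise is reset to at least $m_j(t)$.

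*(P2) The punishment of $i$ is well defined and ends almost surely, whatever $i$ does, if the others comply.* During the punishment $i$ receives nothing, and each update leaves $y_i\le m_i(t)$. Together with (4), this gives (5) for $Q=P\setminus\{i\}$. An update removes any need for a repair, so each listed pledge causes at most one repair. The list is therefore completed almost surely.

From then on, the contract consists of $t^0+\tau$, a constant contract within $Q$, and pledges by $i$. The constant affects neither the equilibria nor $i$'s utility. By Lemma 6, each further period pays her at most $\theta_i(t^0)+2n-1-c$. Her average thus reaches the level (6) in finite time.

*(P3) As long as only $i$ deviates, $y_i$ never increases.* This is immediate from the transitions.

Now fix any history, with current promise $y$. If everyone complies, any ongoing punishment ends and cooperation is completed. Every later period has payoffs $y$, so the long-run payoffs are $y$.

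Suppose instead that player $i$ uses an arbitrary strategy while the others comply. Almost every play falls into one of two cases.

If she deviates in her pledges finitely often, cooperation is eventually completed. By (P3), her period payoffs from then on are at most $y_i$.

If she deviates in her pledges infinitely often, then by (P2) infinitely many punishments of $i$ start and end. By (P1) and (P3), each of them starts from a contract with $\theta_i(t^0)<y_i+2$. At the end of each, her average payoff is at most $y_i+2+2n-c\le y_i$. The lower limit of her averages is therefore at most $y_i$.

No deviation is profitable after any history, so the strategies form an SPE. $\blacksquare$

## 6 Conclusion

Repeated unilateral pledges can support efficiency without a small cap, a veto, money burning or a non-degenerate equilibrium. With two players and a distant random deadline, the ability to hand money back keeps threat values stable, and the players can approximately reach the second best. With three or more players and long-run average payoffs, bets among the punishers make the minmax threat credible.

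Two questions remain. The first is whether Theorem 2 holds with a random deadline. In our construction, punishing a punisher may require larger bets than the punishment she interrupted, so the length of punishments is not bounded over all histories. The second is whether the frictions in Theorem 1 can be removed. Our proof uses missed meetings in Lemma 3, and it uses the meeting cost to create the margin that sustains each step.

## References

[1] D. Abreu. On the theory of infinitely repeated games with discounting. *Econometrica*, 1988.

[2] R. Aumann and L. Shapley. Long-term competition: a game-theoretic analysis. In *Essays in Game Theory*, Springer, 1994.

[3] D. Fudenberg and D. Levine. Subgame-perfect equilibria of finite- and infinite-horizon games. *Journal of Economic Theory*, 1983.

[4] R. Coase. The problem of social cost. *Journal of Law and Economics*, 1960.

[5] O. Compte and P. Jehiel. Gradualism in bargaining and contribution games. *Review of Economic Studies*, 2004.

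[6] C. Daskalakis, P. Goldberg and C. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM Journal on Computing*, 2009.

[7] P. Dutta. A folk theorem for stochastic games. *Journal of Economic Theory*, 1995.

[8] P. Dutta and P. Siconolfi. A welfare theorem for asynchronous games with transfers: Part II, infinite horizon. Working paper, 2017.

[9] T. Ellingsen and E. Paltseva. Confining the Coase theorem: contracting, ownership, and free-riding. *Review of Economic Studies*, 2016.

[10] I. Geffner. Sender-receiver games with payment commitments. arXiv:2610.05588, 2026.

[11] I. Geffner, C. Oesterheld and V. Conitzer. Maximizing social welfare with side payments. arXiv:2508.07147, 2025.

[12] B. Holmström. Moral hazard in teams. *Bell Journal of Economics*, 1982.

[13] M. Jackson and S. Wilkie. Endogenous games and mechanisms: side payments among players. *Review of Economic Studies*, 2005.

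[14] A. Kalai, E. Kalai, E. Lehrer and D. Samet. A commitment folk theorem. *Games and Economic Behavior*, 2010.

[15] Y. Kamada and M. Kandori. Revision games. *Econometrica*, 2020.

[16] M. Liu, G. Farina and A. Ozdaglar. Equilibrium with internal transfers. arXiv:2606.20960, 2026.

[17] B. Lockwood and J. Thomas. Gradualism and irreversibility. *Review of Economic Studies*, 2002.

[18] L. Marx and S. Matthews. Dynamic voluntary contribution to a public project. *Review of Economic Studies*, 2000.

[19] Y. Peres, O. Schramm, S. Sheffield and D. Wilson. Tug-of-war and the infinity Laplacian. *Journal of the American Mathematical Society*, 2009.

[20] R. Pitchford and C. Snyder. A solution to the hold-up problem involving gradual investment. *Journal of Economic Theory*, 2004.

[21] A. Rubinstein. Equilibrium in supergames. In *Essays in Game Theory*, Springer, 1994.

[22] G. Salizzoni, D. Mergoni Cecchelli, E. Plumb, M. Kamgarpour and G. Ashkenazi-Golan. Refundable deposits: how to restore cooperation in finitely repeated games. arXiv:2608.27536, 2026.

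[23] T. Sandholm and V. Lesser. Equilibrium analysis of the possibilities of unenforced exchange in multiagent systems. *IJCAI*, 1995.

## Appendix A. Proof of Lemma 1

We follow the truncation argument of Fudenberg and Levine [3]. Fix a position and a finite cap. If the deadline arrives in period $k$, payoffs are at most a constant times $k$ in absolute value, and the probability of reaching period $k$ decays geometrically. In every subgame, the contribution of distant periods to expected payoffs therefore tends to zero, uniformly over strategies. In particular, the one-shot deviation principle holds.

Consider the variant in which a meeting is held automatically in every period. If we force the deadline to arrive by period $T$, we obtain a finite game with observed moves. By backward induction it has an SPE in behavior strategies.

There are countably many histories and finitely many moves at each. Along a subsequence of values of $T$, these equilibria therefore converge at every history. By the uniform tail bound, the payoffs of the equilibria and of any fixed deviation converge in every subgame. The limit is thus an SPE of the variant.

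In the open commitment game, let both players always call a meeting and otherwise follow this SPE. They ignore past calls, and treat a period without a meeting as one in which nobody was available. A single player's call never affects whether a meeting is held, so this profile is an SPE. $\blacksquare$
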